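# Hardness of a Single Bisimulation Distance: Games, Cliques and Full Sweeps

Claude

*Autonomous unpublished manuscript*

***Abstract*—The on-the-fly framework of Comanici, Panangaden and Precup computes bisimulation metrics for Markov Decision Processes (MDPs) by updating selected pairs of states and by solving transportation problems approximately. We study how much can be gained in the worst case, by these or other means, when only one distance is wanted and transitions may be dense. Our lower bounds are reductions: they transfer running times and assume no hardness hypothesis.**

We show that the metric of a two-action MDP with $O(\sqrt{N\log N})$ states can reproduce, up to an affine map, the values of any discounted stochastic game with $N$ vertices, binary choices and fair coins. The horizon grows by a factor $O(\log N)$, and the number of states is optimal up to a factor $O(\sqrt{\log N})$. Next, at any fixed discount, one distance in a Markov chain with $O(n\log n)$ states, known to inverse polynomial precision, gives the minimum weight of a 4-clique in an $n$-vertex graph with polynomially bounded integer weights. With two actions and horizon $O(n^3\log n)$, an approximation within any polynomial factor already detects 4-cliques. Finally, for exact algorithms on an algebraic RAM with random reals, one distance costs as much as all of them, up to constant factors in the time and in the number of states.

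## I. Introduction

Bisimulation metrics measure how far two states of a probabilistic system are from behaving identically. They were introduced for labelled Markov processes [1] and carried over to MDPs by Ferns et al. [2], where they bound differences of optimal values. The standard algorithm is a fixed-point iteration. Each iteration, which we call a *sweep*, solves a transportation problem for every pair of states.

Comanici, Panangaden and Precup [3] put the cost of a sweep at $O(|S|^4\log|S|)$ and observed that this exceeds the cost of solving the MDP. They traced the expense to two requirements: every pair is updated, and every update is exact. Their on-the-fly framework relaxes both, treating the pairs as the states of an asynchronous dynamic program. They proved convergence and measured savings on grid worlds. Bacci et al. [4] later computed single distances while exploring only some of the pairs, and Calo et al. [5] replaced exact updates by Sinkhorn steps.

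This line of work suggests three ways to obtain a worst-case gain. The dynamic program on pairs has a product structure, so it might be easier than a general one of the same size. Approximate answers might be cheap. And one distance might cost less than the whole table. We prove limits on all three, for MDPs whose transitions may be dense.

- Our main result is that the dynamic program on pairs is essentially universal (Theorem 1). The metric of a two-action MDP can contain the values of an *arbitrary* discounted stochastic game with $\Omega(|S|^2/\log|S|)$ vertices, binary choices and fair coins. The horizon $1/(1-\gamma)$ grows by a logarithmic factor. Thus a high-precision algorithm taking time $|S|^{4-\delta}$, with polylogarithmic dependence on the horizon, would solve all such games in truly subquadratic time.

- The second result explains the exponent four. At any fixed discount, computing one distance in a Markov chain to inverse polynomial precision is as hard as finding a minimum-weight 4-clique, with no loss in the exponent (Theorem 2). With two actions and a roughly cubic horizon, even telling an almost zero distance from an almost maximal one is as hard as detecting a 4-clique (Theorem 3).

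- The third result is that an exact algebraic algorithm for one distance can be turned into a randomized one for all distances, at a constant-factor cost in time and in the number of states (Theorem 4). In this model, one distance in a Markov chain of depth five is equivalent to a full sweep.

The earlier hardness results that we know for these metrics establish P-hardness [6], [7], which does not distinguish between polynomial running times. Reductions *from* the metric *to* games or robust MDPs on pairs of states appear in [8], [9]. Theorem 1 is a converse that retains the quadratic gap in size. Products of automata have long been used to simulate computations with many configurations [10]. Those computations have short descriptions, whereas our games have arbitrary wiring and rewards.

The use of 4-cliques follows the lower bounds for all-pairs vertex connectivity in [11], [12]. We add weights, make the Markov chain generate the cost matrix, and collect all the flow problems in one distance. The hypothesis that minimum-weight 4-clique needs time $n^{4-o(1)}$ was recently refuted by algebraic methods [13]. For example, the triangle algorithm of [14] gives exponent $3.979$ through standard reductions. We therefore state our bounds as transfers of exponents, which remain valid under further progress.

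Section II fixes notation. Section III shows how to store an arbitrary table in a metric. Sections IV, V and VI treat games, cliques and full sweeps. Section VII lists the cases that remain open.

## II. Bisimulation Metrics and Their Computation

### A. Problem definition

An MDP $\langle S,A,P,R,\gamma\rangle$ has finite sets of states and actions, next-state distributions $P_{sa}$, rewards $R_{sa}\in[0,1]$ and a discount $\gamma\in(0,1)$. Its *horizon* is $H=1/(1-\gamma)$. A *Markov chain* is an MDP with one action. An MDP has *depth* $k$ if it has an absorbing state $\bot$ of reward zero which every run reaches within $k$ steps.

For a cost table $h$ and distributions $p,q$, let
$$\mathcal T(h,p,q)=\min_\pi\sum_{i,j}\pi_{ij}h(i,j),$$
where $\pi$ ranges over the couplings of $p$ and $q$. The map
$$F(h)(s,t)=\max_a\big(|R_{sa}-R_{ta}|+\gamma\,\mathcal T(h,P_{sa},P_{ta})\big)$$
is a $\gamma$-contraction. Its fixed point $d$ is the bisimulation metric [2], and $0\le d\le H$.

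We use three elementary facts.

- **(T1)** $\mathcal T$ is monotone in $h$, and $\mathcal T(\kappa+\rho h,p,q)=\kappa+\rho\,\mathcal T(h,p,q)$ for constants $\kappa$ and $\rho\ge0$.
- **(T2)** If $p$ or $q$ is a point mass, there is only one coupling.
- **(T3)** If $p$ and $q$ are each uniform on $\nu$ points, then $\nu\,\mathcal T(h,p,q)$ is the least cost of a perfect matching of their supports (Birkhoff's theorem).

In our constructions, unspecified rewards are zero. A reward or transition given without an action is the same for all actions. Adding states that cannot be reached from the old ones leaves the old distances unchanged. We write $[m]=\{1,\dots,m\}$.

### B. Updates and running times

A *sweep* computes the table $F(h)$ from $h$. An *exact update* replaces one entry $h(s,t)$ by $F(h)(s,t)$. Starting from $h=0$, any schedule of exact updates keeps $h\le d$ [3].

Consider MDPs with a fixed number of actions whose numerical data are rationals of at most $L$ bits, where $L\ge\log|S|$. An algorithm has *exponents* $(\sigma,\tau)$ if it approximates one prescribed distance within $2^{-L}$ in time
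$$|S|^\sigma H^\tau L^{O(1)}.$$
We always take $\sigma\ge2$, the exponent of the input size, and $\tau\ge0$. Repeated sweeps, using the minimum-cost flow algorithm of [15], have exponents $(4,1)$.

## III. Storing a Table in the Metric

The first step is to control quadratically many distances independently with linearly many states. The idea is that taking second differences inverts the distance matrix of a line.

**Lemma 1.** *Let $c:[m]^2\to[0,1]$ and $\gamma\in(0,1)$, and put $\rho_0=\gamma/(m+2)^2$. There is a Markov chain of depth two with $3m+3$ states, including states $x_i$ of reward $1$ and $y_j$ of reward at least $1/2$, such that*
$$d(x_i,y_j)=\tfrac12+\rho_0\,c(i,j)\qquad(i,j\in[m]).$$

*Proof:* For $0\le k\le m+1$, let $z_k$ have reward $k/(m+2)$ and move to $\bot$. Then $d(z_k,z_l)=|k-l|/(m+2)$.

Put $c(i,k)=0$ for $k\notin[m]$, and define
$$\delta_i(k)=c(i,k-1)-2c(i,k)+c(i,k+1).$$
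We have $|\delta_i(k)|\le2$. Summation by parts gives
$$\sum_{k=0}^{m+1}\delta_i(k)=0,\qquad \sum_{k=0}^{m+1}\delta_i(k)\,|k-j|=2c(i,j).$$

Let $x_i$ have reward $1$ and move to $z_k$ with probability $(1+\delta_i(k)/2)/(m+2)$. Let $y_j$ have reward $\frac12+\gamma g_j$ and move to $z_j$, where
$$g_j=\frac1{(m+2)^2}\sum_{k=0}^{m+1}|k-j|\le\frac12 .$$
By (T2),
$$d(x_i,y_j)=\Big(\frac12-\gamma g_j\Big)+\gamma\Big(g_j+\frac{c(i,j)}{(m+2)^2}\Big),$$
as required. ∎

## IV. Simulating Quadratically Larger Games

A *game* has $N\ge2$ vertices and a discount $\beta\in(0,1)$. Each vertex $v$ has a reward $r_v\in[0,1]$, successors $v^0,v^1$, and an operation $\mathrm{op}_v\in\{\max,\min,\mathrm{avg}\}$. Its values are the unique solution of
$$V(v)=r_v+\beta\,\mathrm{op}_v\big(V(v^0),V(v^1)\big).\tag{1}$$
Without $\min$ vertices, this is the optimality equation of a sparse MDP.

We will represent each vertex by a pair of states. The difficulty is that the two states move separately, and neither determines which vertex the pair represents. We use stored tables to tell each pair which actions it may take, and then build the wiring of the game from a fixed set of moves.

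### A. Programming the pairs

**Lemma 2.** *Let $A$ be an action set, and let $p_{ia},q_{ja}$ be distributions on $[m]$ for $i,j\in[m]$ and $a\in A$. For each $(i,j)$, choose a nonempty set $A(i,j)\subseteq A$ and a number $r(i,j)\in[0,1]$. Let $0<\lambda<\gamma<1$, and let $X$ be the unique solution of*
$$X(i,j)=r(i,j)+\lambda\max_{a\in A(i,j)}\mathcal T(X,p_{ia},q_{ja}).\tag{2}$$
*There is an MDP with action set $A$, discount $\gamma$ and $O(|A|m)$ states, including states $s_i,t_j$, such that $d(s_i,t_j)=\kappa+\rho X(i,j)$. With $\bar X=1/(1-\lambda)$ and $\rho_0$ as in Lemma 1, the constants are*
$$\rho=\frac{(\gamma-\lambda)\rho_0}{\bar X+1},\qquad \kappa=\frac{(\gamma-\lambda)/2+\rho\bar X}{1-\lambda}.$$

*Proof:* For each action $a$, apply Lemma 1 to
$$c_a(i,j)=\begin{cases}(\bar X+r(i,j))/(\bar X+1)&\text{if }a\in A(i,j),\\ 0&\text{otherwise,}\end{cases}$$
obtaining states $x^a_i,y^a_j$. Put $\theta=1-\lambda/\gamma$. Under action $a$, state $s_i$ moves to $x^a_i$ with probability $\theta$, and to $s_k$ with probability $(1-\theta)p_{ia}(k)$. Likewise, $t_j$ moves to $y^a_j$ with probability $\theta$, and to $t_l$ with probability $(1-\theta)q_{ja}(l)$.

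Write $D(i,j)=d(s_i,t_j)$. Call a coupling *separated* if it puts mass $\theta$ on $(x^a_i,y^a_j)$. Using separated couplings gives
$$\max D\le\gamma\theta(\tfrac12+\rho_0)+\gamma(1-\theta)\max D,$$
so $D\le\frac12+\rho_0$.

We claim that some optimal coupling is separated. In any coupling, the pairs $(x^a_i,t_l)$ carry the same total mass as the pairs $(s_k,y^a_j)$. The rewards alone give
$$d(x^a_i,t_l)+d(s_k,y^a_j)\ge\tfrac32 .$$
On the other hand, $\rho_0\le1/9$, so
$$d(x^a_i,y^a_j)+d(s_k,t_l)\le1+2\rho_0<\tfrac32 .$$
Exchanging partners therefore removes all this mass without increasing the cost.

Since $\gamma\theta=\gamma-\lambda$, it follows that
$$D(i,j)=\max_a\Big((\gamma-\lambda)\big(\tfrac12+\rho_0c_a(i,j)\big)+\lambda\,\mathcal T(D,p_{ia},q_{ja})\Big).$$
The right side is a contraction in $D$, so it suffices to check that $\kappa+\rho X$ is a solution. By (T1), an action in $A(i,j)$ contributes
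$$\kappa+\rho\big(r(i,j)+\lambda\,\mathcal T(X,p_{ia},q_{ja})\big)\ge\kappa .$$
Any other action contributes
$$\kappa+\rho\big(\lambda\,\mathcal T(X,p_{ia},q_{ja})-\bar X\big)\le\kappa,$$
because $0\le X\le\bar X$. Equation (2) now completes the check. ∎

The number of actions can be reduced to two.

**Lemma 3.** *Let $M$ have at most $32$ actions, discount $\gamma^5$ and metric $d$. There is a two-action MDP with discount $\gamma$ and $31$ times as many states, whose metric on a copy of the states of $M$ is $\gamma^4d$.*

*Proof:* Name the actions by five-bit words, with repetitions if necessary. The new states are the pairs $(s,w)$, where $w$ is a binary word of length at most four. An action appends a bit to $w$. When the fifth bit is appended, the named action is executed, with its reward, and the word is reset.

On states with the empty word, the new metric $d'$ satisfies
$$d'(s,t)=\gamma^4\max_a\big(|R_{sa}-R_{ta}|+\gamma\,\mathcal T(d',P_{sa},P_{ta})\big).$$
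The unique solution is $\gamma^4d$. ∎

### B. Routing

Let $\Sigma=\{0,1\}^2$. An *address* is a word in $\Sigma^k$, or equivalently a pair of $k$-bit words. A *left shift* deletes the first letter and appends a specified letter. A *right shift* deletes the last letter and prepends a specified letter. Each of these eight shifts acts separately on the two $k$-bit words.

The next lemma is a form of the classical constructions of rearrangeable networks and generalized connectors [16], [17]. We prove it for the moves available here.

**Lemma 4.** *Let $U\subseteq\Sigma^k$ with $|U|\le4^{k-1}$, and let $f:U\to\Sigma^k$ be any map. One can assign a shift to each address at each of $5k$ time steps so that, starting from any $x\in U$, the assigned shifts lead to $f(x)$.*

*Proof:* Think of each $x\in U$ as a packet. We first route an injective map, on a domain of any size, in $2k$ steps.

For each packet, with origin $x$ and destination $y$, we choose a word $z\in\Sigma^k$ one letter at a time. We maintain that $x_{>j}z_{\le j}$ determines the packet, and that $y_{>j}z_{\le j}$ does too. This holds for $j=0$.

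Given $z_{\le j}$, represent the packet by an edge from a left node $x_{>j+1}z_{\le j}$ to a right node $y_{>j+1}z_{\le j}$. By the invariant, the resulting bipartite multigraph has maximum degree at most four. By König's theorem, its edges have a proper colouring by $\Sigma$. Taking the colour as $z_{j+1}$ preserves the invariant.

Now $k$ left shifts take $x$ through the addresses $x_{>j}z_{\le j}$ to $z$. Then $k$ right shifts take $z$ through the addresses $y_{>j}z_{\le j}$ to $y$. Packets never meet, so their instructions do not conflict.

For general $f$, round the size of each nonempty fibre up to a power of four. The rounded sizes sum to at most $4|U|\le4^k$. By Kraft's inequality, there are disjoint blocks of these sizes, each consisting of all addresses with some prefix. Use $2k$ steps to send each fibre injectively into its block.

Next fix an address $b$ in each block, and apply to the packets of that block the $k$ left shifts that spell $b$. After $j$ shifts, a packet that began this stage at $x$ is at $x_{>j}b_{\le j}$. This is the rotation by $j$ places of $b_{\le j}x_{>j}$, a word in the same block. Hence packets from different blocks never meet, while packets from the same block receive identical instructions.

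Each fibre now occupies a single address. A second injective routing, in $2k$ steps, takes these addresses to their destinations. ∎

### C. The embedding

We can now prove the main result.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let a game have $N$ vertices and discount $\beta$, and let $0<1-\gamma\le(1-\beta)/(C\log N)$. There is a two-action MDP with discount $\gamma$ and $O(\sqrt{N\log N})$ states, containing a pair $(s_v,t_v)$ for every vertex $v$, such that*
$$d(s_v,t_v)=\kappa+\rho\,V(v).$$
*The numbers $\kappa$ and $\rho$ are explicit and depend only on $N,\beta,\gamma$. Moreover, $\rho=\Omega\big((1-\beta)^2/(N\log^3N)\big)$.*

*Proof:* Let $k$ be least with $4^k\ge16N$. Put
$$e=\lceil\sqrt{5k+2}\,\rceil,\qquad \ell=e^2,\qquad m=e2^k,\qquad \lambda=\Big(\frac{2\beta}{1+\beta}\Big)^{1/\ell}.$$
Then $\ell=O(\log N)$ and $m=O(\sqrt{N\log N})$. We construct a system of the form (2).

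*Cells and actions.* Index both rows and columns by $\mathbb Z_e\times\{0,1\}^k$. A cell $(i,j)$ then consists of a *clock* in $\mathbb Z_e^2$ and an address in $\Sigma^k$. The clocks lie on a cycle of length $\ell$ in which every step increments one coordinate: increment the second coordinate $e-1$ times, then the first once, and repeat. Number the clocks $0,\dots,\ell-1$ along this cycle.

Call the two bits of the last letter of an address its *row bit* and *column bit*. An action increments a specified clock coordinate and performs one of thirteen moves on the address:

- one of the eight shifts;
- no change;
- flipping the column bit;
- replacing the row bit, the column bit, or both, by a fair random bit.

Each of these $26$ actions is given by a transition kernel on rows and one on columns. At every cell we allow only actions that advance the clock along the cycle. It remains to specify the allowed moves. Where none is specified, the only allowed move is no change.

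*Vertices.* Give the vertices distinct words $w_v\in\Sigma^{k-1}$. The *home* of $v$ is the cell with clock $0$ and address $w_v(0,0)$. It has $r=r_v/(1+\beta)$, and all other cells have $r=0$. At addresses with prefix $w_v$, allow the following moves.

| $\mathrm{op}_v$ | Clock $0$ | Clock $1$ |
|---|---|---|
| $\max$ | no change, or flip the column bit | randomize the row bit |
| $\mathrm{avg}$ | randomize the column bit | randomize the row bit |
| $\min$ | no change | randomize both bits |

*Edges.* Starting at clock $2$, route $w_v(0,0)$ to the home address of $v^0$, and $w_v(0,1)$ to that of $v^1$. Route both $w_v(1,0)$ and $w_v(1,1)$ to the home address of $v$ itself. There are $4N\le4^{k-1}$ origins, so Lemma 4 does this in $5k\le\ell-2$ steps. The address then stays fixed until the clock returns to $0$.

*Values.* Let $Y(v)$ be the value of $X$ at the home of $v$. A cell at clock $2$ that is routed to the home of $u$ has value $\lambda^{\ell-2}Y(u)$. We claim that
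$$Y(v)=\frac{r_v}{1+\beta}+\frac{\lambda^\ell}{2}\Big(Y(v)+\mathrm{op}_v\big(Y(v^0),Y(v^1)\big)\Big).\tag{3}$$
For $\max$ and $\mathrm{avg}$ vertices, at most one side moves randomly at each step, and (3) follows from (T2). For a $\min$ vertex, (T3) leaves two couplings. One uses the letters $(0,0),(1,1)$, which lead to $v^0$ and $v$. The other uses $(0,1),(1,0)$, which lead to $v^1$ and $v$. Taking the cheaper one gives (3).

Since $\lambda^\ell/2=\beta/(1+\beta)$, equation (3) rearranges to (1). Thus $Y=V$.

*Realization.* Choose $C$ so that $C\log N\ge20\ell$. Bernoulli's inequality gives
$$\lambda\le1-\frac{1-\beta}{2\ell},\qquad \gamma^5\ge1-\frac{1-\beta}{4\ell}.$$
Apply Lemma 2 with discount $\gamma^5$, and then Lemma 3. The resulting MDP has two actions and $O(m)$ states. We have $\gamma^5-\lambda\ge(1-\beta)/(4\ell)$ and $\bar X\le2\ell/(1-\beta)$. Hence $\rho=\Omega((1-\beta)^2/(\ell^2m^2))$, which is the stated bound. ∎

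A game can have $N$ distinct values, so any such embedding needs at least $\sqrt N$ states. The size in Theorem 1 is therefore optimal up to a factor $O(\sqrt{\log N})$.

**Corollary 1.** *Suppose an algorithm has exponents $(\sigma,\tau)$ on two-action MDPs. Then a value of a game with $N$ vertices and $L$-bit data, where $L\ge\log N$, can be approximated within $2^{-L}$ in time $N^{\sigma/2}(1-\beta)^{-\tau}L^{O(1)}$.*

*Proof:* Take $1-\gamma$ to be a power of two within a factor two of the bound in Theorem 1. Round $\lambda$ down to a rational $\tilde\lambda$, and carry out the construction for the discount $\tilde\beta=\tilde\lambda^\ell/(2-\tilde\lambda^\ell)$. We have $0\le\beta-\tilde\beta\le2\ell(\lambda-\tilde\lambda)$. By (1), the values change by at most $(\beta-\tilde\beta)/(1-\beta)^2$. So $O(L)$ bits suffice for $\tilde\lambda$, and all data of the MDP have $L^{O(1)}$ bits.

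The MDP has $O(N\log N)$ entries. Each edge colouring in Lemma 4 is found in near-linear time by splitting twice along Euler tours. The construction therefore takes time $NL^{O(1)}$. Finally, compute $d(s_v,t_v)$ within $2^{-L-1}\rho$ and invert the affine map. ∎

In particular, exponents $(4-\delta,0)$ would give time $N^{2-\delta/2}L^{O(1)}$ for these games. We know of no such algorithm, even when there are no $\min$ vertices.

## V. Lower Bounds from Cliques

The previous section used the number of pairs. We now also use the size of the transportation problem at each pair.

### A. Two layers of transportation

Consider a complete four-partite graph with $n\ge2$ vertices in each part and edge weights $w$ in $\{0,\dots,W-1\}$, where $W=2^B\ge2$. The letters $s,t,u,v$ denote vertices of the four parts, in that order. Let $\mu(s,t)$ be the least weight of a 4-clique containing $s$ and $t$, and let $\mu=\min_{s,t}\mu(s,t)$. Put
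$$\nu=4nB+3n+3,\qquad m=2\nu-1,\qquad Z=6W\nu(2n-1).$$

**Lemma 5.** *In $O(m^2)$ operations one can construct a table $c:[m]^2\to[0,1]$ and $2n+4$ states of reward zero, including $o$ and $o'$. These states move among themselves and to further states $x_i,y_j$, for $i,j\in[m]$. In any MDP containing them in which $d(x_i,y_j)=\kappa+\rho\,c(i,j)$ for all $i,j$, with $\rho\ge0$, we have*
$$d(o,o')=\gamma^2(\kappa+\rho\mu/Z).$$

*Proof:* We express $\mu(s,t)$ first as a shortest path and then as a matching. We then minimize over $s$ and $t$.

*The network.* Between a source and a sink, place five layers:

1. a node for every $s$;
2. a node for every $t$;
3. a chain for every $u$;
4. a chain for every $v$;
5. a second node $\bar s$ for every $s$.

A chain has nodes $(l,b)$, for $0\le l<B$ and $b\in\{0,1\}$, with all arcs from level $l$ to level $l+1$. An arc into or out of a chain stands for arcs into both nodes of its first level, or out of both nodes of its last level.

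Include all arcs $s\to t$, $t\to u$, $u\to v$ and $v\to\bar s$, with the corresponding edge weights as lengths. The arcs from the source to layer 1, from layer 5 to the sink, and inside chains have length zero. Then add $b2^l$ to the length of every arc entering a chain node $(l,b)$. Finally, add two bypass nodes, each on its own path of length zero from source to sink. The network is acyclic and has $\nu-1$ inner nodes.

Vertices of the first two parts *disable* nodes as follows.

- Vertex $s$ disables the first bypass and all nodes of layers 1 and 5 except $s$ and $\bar s$. In the chain of each $u$, it disables $(l,b)$ unless $b$ is bit $l$ of $w(s,u)$.
- Vertex $t$ disables the second bypass and all nodes of layer 2 except $t$. In the chain of each $v$, it disables $(l,b)$ unless $b$ is bit $l$ of $w(t,v)$.

The source–sink paths surviving both $s$ and $t$ correspond to the choices of $(u,v)$. The length of such a path is the sum of the six edge weights on $\{s,t,u,v\}$. So the shortest one has length $\mu(s,t)<6W$.

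Add a dummy index $0$, which disables nothing, to each of the first two parts. If $s=0$ or $t=0$, a bypass survives, and we put $\mu(s,t)=0$.

*The table.* There is a row for the source and a column for the sink, both marked *on*. Each inner node has two rows and two columns, marked *on* and *off*. Define the costs as follows.

- A row and a column of the same inner node have cost zero.
- For each arc, the *on* row of its tail and the *on* column of its head have cost equal to its length.
- All other entries have cost $6W$.

Let $c$ be this table divided by $6W$.

Let $p_s$ be uniform on the source row and one row of each inner node. That row is *off* if $s$ disables the node and *on* otherwise. Define $q_t$ on columns in the same way, using the sink.

Consider a perfect matching of their supports with no entry of cost $6W$. It matches each node to itself or along an arc. Since the network is acyclic, the arcs used form a single source–sink path. Every inner node of this path has its row and its column *on*, so the path survives. Conversely, every surviving path gives a matching whose cost is its length. By (T3),
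$$\mathcal T(c,p_s,q_t)=\frac{\mu(s,t)}{6W\nu}.$$

*The states.* Let $a_s$ move to $x_i$ with probability $p_s(i)$, and let $a'_t$ move to $y_j$ with probability $q_t(j)$. By (T1),
$$d(a_s,a'_t)=\gamma\Big(\kappa+\frac{\rho\,\mu(s,t)}{6W\nu}\Big).$$
Let $o$ move to $a_0$ with probability $(n-1)/(2n-1)$, and to each other $a_s$ with probability $1/(2n-1)$. Let $o'$ move likewise to the $a'_t$.

Every coupling puts mass at least $1/(2n-1)$ on pairs with $s,t\ne0$. For any one such pair, some coupling puts exactly this mass on it and matches everything else with a dummy. The least expected value of $\mu(s,t)$ is therefore $\mu/(2n-1)$. Another application of (T1) proves the lemma. ∎

### B. A fixed discount

Combining Lemmas 1 and 5 gives a reduction that needs neither actions nor cycles.

**Theorem 2.** *Fix a rational $\gamma\in(0,1)$. From the weighted graph one can construct, in $O(n^2\log^2W)$ operations, a Markov chain of depth four with $O(n\log W)$ states in which*
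$$d(o,o')=\frac{\gamma^2}2+\frac{\gamma^3}{(m+2)^2Z}\,\mu .$$
*Consequently, an algorithm with exponents $(\sigma,\tau)$ on such chains computes the minimum weight of a 4-clique in time $n^\sigma\log^{O(1)}n$, whenever $W=n^{O(1)}$.*

*Proof:* Realize the table of Lemma 5 by Lemma 1, so that $\kappa=1/2$ and $\rho=\gamma/(m+2)^2$. This gives the formula. For $W=n^{O(1)}$, the coefficient of the integer $\mu$ is inverse polynomial in $n$. Hence $L=O(\log n)$ suffices to recover $\mu$. The horizon is constant. ∎

This chain also shows directly that no schedule avoids the dense problems. Suppose that only exact updates are used, and that some pair $(a_s,a'_t)$ with $s,t\ne0$ has not yet been updated. Its entry is still zero. The coupling that matches this pair and sends everything else to a dummy gives
$$h(o,o')\le\frac{\gamma^2}2\Big(1-\frac1{2n-1}\Big)<d(o,o')-\frac{\gamma^2}{4n}.$$
For $W=2$, every schedule that reaches error $\gamma^2/(4n)$ must therefore solve $\Omega(|S|^2)$ transportation problems, each with $\Omega(|S|^2)$ cost entries.

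### C. Coarse approximation

Theorem 2 places the answer in low-order digits. With a long horizon we can amplify it, by feeding $d(o,o')$ back into the cost table.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $G$ be a graph with $n\ge2$ vertices, let $K\ge1$ be an integer, and let $0<\eta<1$. Suppose that $0<1-\gamma\le\eta/(CKn^3)$. In $O(K^2n^2)$ operations one can construct a two-action MDP with discount $\gamma$, $O(Kn)$ states and a pair $(o,o')$ such that:*

- *if $G$ has a 4-clique, then $d(o,o')\le2^{-K}H$;*
- *otherwise, $d(o,o')\ge(1-\eta)H$.*

*Proof:* Take four copies of the vertex set. Give weight $0$ to pairs that are adjacent in $G$ and weight $1$ to all others. Then $\mu=0$ if $G$ has a 4-clique, and $\mu\ge1$ otherwise. Apply Lemma 5 with $W=2$, and put $\phi=1/(mZ)=\Theta(n^{-3})$.

Start with two absorbing states, of rewards $1$ and $0$. Their distance is $H$. We add $K$ stages, each with $O(n)$ new states of reward zero. A stage takes the previous pair $(\bar o,\bar o')$, at distance $D$, and produces a new pair $(o,o')$, at distance $E$. The actions are $0$ and $1$.

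*An equality test.* Let $b=\lceil\log_2m\rceil$. Add states $Q_w,Q'_w$ for all binary words $w$ of length at most $b$, and states $J_0,\dots,J_b$. For nonempty $w$, the action equal to the first bit of $w$ takes $Q_w$ to the $Q$-state of the remaining suffix. The other action takes it to $J_{|w|-1}$. The states $Q'_w$ behave in the same way, with $Q'$ in place of $Q$. For $l>0$, state $J_l$ moves to $J_{l-1}$.

For the empty word, $Q_w$ moves to $\bar o$ and $Q'_w$ moves to $\bar o'$. State $J_0$ moves to each of these with probability $1/2$. Induction on $l$ shows that, for distinct words $w,w'$ of length $l$,
$$d(Q_w,Q'_w)=\gamma^{l+1}D,\qquad d(Q_w,Q'_{w'})=d(Q_w,J_l)=d(J_l,Q'_w)=\tfrac12\gamma^{l+1}D .$$
The identities not involving $w'$ hold for $l=0$ by (T2), which starts the induction.

*Feedback.* Identify the indices $j\in[m]$ with distinct words of length $b$. Add states $z_j$, $z'_j$ and $z_*$. Action $0$ takes $z_j$ and $z_*$ to $o$, and takes $z'_j$ to $o'$. Action $1$ takes $z_j$ to $Q_j$, takes $z'_j$ to $Q'_j$, and takes $z_*$ to $J_b$. Define
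$$d_+=\max(\gamma E,\gamma^{b+2}D),\qquad d_-=\max(\gamma E,\tfrac12\gamma^{b+2}D).$$
Then $d(z_j,z'_j)=d_+$. The distance to $z'_j$ from $z_*$, or from any $z_k$ with $k\ne j$, is $d_-$.

Let $x_i$ move to each $z_j$ with probability $c(i,j)/m$, and to $z_*$ with the remaining probability. Let $y_j$ move to $z'_j$. By (T2),
$$d(x_i,y_j)=\gamma d_-+\gamma(d_+-d_-)\,c(i,j)/m .$$
Complete the stage with the states of Lemma 5, which include $o$ and $o'$. That lemma gives
$$E=\gamma^3\big(d_-+(d_+-d_-)\mu\phi\big).\tag{4}$$

*The two cases.* If $\mu=0$, equation (4) reads $E=\max(\gamma^4E,\frac12\gamma^{b+5}D)$. Since $\gamma<1$, this implies $E\le D/2$.

If $\mu\ge1$, equation (4) gives
$$E\ge\gamma^3\big((1-\phi)d_-+\phi d_+\big)\ge\gamma^4(1-\phi)E+\gamma^{b+5}\phi D .$$
Since $1-\gamma^4(1-\phi)\le\phi+4(1-\gamma)$, we obtain
$$E\ge\frac{\gamma^{b+5}D}{1+4(1-\gamma)/\phi}\ge\Big(1-\big(b+5+4/\phi\big)(1-\gamma)\Big)D .$$
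For large enough $C$, this is at least $(1-\eta/K)D$. Applying these bounds to all $K$ stages proves the theorem. ∎

Take $\eta=1/100$ and $K=O(\log n)$, so that a horizon $O(n^3\log n)$ suffices. Consider an algorithm that approximates one distance within additive error $0.49H$, or within a fixed polynomial factor. If it takes time $|S|^\sigma H^\tau$, then it detects 4-cliques in time $n^{\sigma+3\tau}$, up to polylogarithmic factors. This bound is informative only when the dependence on the horizon is weak. By contrast, whether a distance is exactly zero can be decided in near-linear time, at any horizon, by partition refinement [18].

## VI. One Distance versus All Distances

We now compare a single distance with the full table. An *algebraic RAM* is a word RAM with additional real registers. On these it can perform $+,-,\times,\div$, test signs, and draw a uniform number from $(0,1)$, each at unit cost. Real values affect the discrete computation only through sign tests. In this section, algorithms take real inputs and must be exact with probability one. Running times are worst-case.

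We use the theorem of Baur and Strassen [19]. Given a straight-line program of $T$ arithmetic operations with one output, all first partial derivatives of that output can be evaluated with $O(T)$ further operations, by one backward pass through the program.

**Theorem 4.** *Fix the action set and the discount. Suppose an algebraic RAM computes one prescribed distance, in every MDP with at most $n$ states, in time $T(n)$. Then an algebraic RAM computes all distances in every $n$-state MDP in time $O(T(3n+2)+|A|n^2)$. On an input of depth $k$, it runs the given algorithm only on an MDP of depth $k+2$.*

*Proof:* Let the input have state set $[n]$ and metric $d$. Multiply its rewards by $\xi=(1-\gamma)/n$. Its metric becomes $\xi d\le1/n$.

For $s\ne t$, draw $\Lambda_{st}$ independently and uniformly from $(0,1/n)$. Choose the diagonal to make $\Lambda$ a stochastic matrix. Add states $a_s,b_s$, both of reward $s/n$. Let $a_s$ move to $s$, and let $b_s$ move to $t$ with probability $\Lambda_{st}$. Finally, add $o$ and $o'$, moving uniformly to the $a_s$ and to the $b_s$, respectively. Call the new metric $d'$.

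For $s\ne t$, the rewards give $d'(a_s,b_t)\ge1/n$. By (T2),
$$d'(a_s,b_s)=\gamma\xi\sum_t\Lambda_{st}\,d(s,t)\le1/n .$$
The diagonal coupling is therefore optimal at $(o,o')$, and
$$d'(o,o')=\frac{\gamma^2\xi}{n}\sum_{s\ne t}\Lambda_{st}\,d(s,t).\tag{5}$$

Run the given algorithm on this pair, and record its arithmetic operations together with those that computed the diagonal of $\Lambda$. We claim that, almost surely, the recorded program computes (5) on a neighbourhood of the sampled off-diagonal entries.

Fix the input MDP and the algorithm's own random numbers. By Fubini's theorem, we may assume that the algorithm is then correct for almost every $\Lambda$. It has finitely many execution paths. Along each path, the tested quantities and the divisors are rational functions of $\Lambda$. Almost surely, each of these functions that is not identically zero is nonzero at the sampled point. The same path is then followed throughout a neighbourhood. On that neighbourhood its output is continuous and agrees with (5) almost everywhere, hence everywhere.

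By (5), the partial derivative of the recorded program with respect to $\Lambda_{st}$ is $\gamma^2\xi\,d(s,t)/n$. The Baur–Strassen theorem computes all these derivatives within the stated time. ∎

For constant depth, this gives an equivalence with the all-pairs iteration of [2].

**Corollary 2.** *On an algebraic RAM, the following two problems have the same complexity, up to constant factors in the time and in $n$, and an additive $O(n^2)$:*

1. *computing one distance in an $n$-state Markov chain of depth five;*
2. *performing one sweep on an $n$-state Markov chain, from an arbitrary nonnegative table $h$.*

*Proof:* In a chain of depth five, $d=F^5(0)$, so five sweeps solve the first problem.

Conversely, scale $h$ into $[0,1]$ and store it by Lemma 1. Add states $u_s$ moving to $x_i$ with probability $P_s(i)$, and states $u'_t$ moving to $y_j$ with probability $P_t(j)$. This chain has $5n+3$ states and depth three, and
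$$d(u_s,u'_t)=\gamma\big(\tfrac12+\rho_0\,\mathcal T(h,P_s,P_t)\big).$$
Its distances therefore give $F(h)$ in $O(n^2)$ further operations. Theorem 4 obtains them from one distance in a chain of depth five. ∎

## VII. Conclusion and Future Work

The on-the-fly framework treats the bisimulation metric as a dynamic program on pairs of states. Theorem 1 shows that this view loses almost nothing in the worst case: with two actions, the pairs can carry an arbitrary game of nearly the same size. At a fixed discount and inverse polynomial precision, any improvement of the exponent four carries over to minimum-weight 4-clique. For exact algebraic computation, asking for one pair saves only constant factors. These results concern worst-case, dense systems, and are consistent with the savings measured on grid worlds in [3].

Our results do not give an absolute lower bound on the running time of unrestricted algorithms. They also leave open the case in which both the discount and the additive error are constant, since Theorem 2 needs high precision and Theorem 3 needs a long horizon. Two further questions are whether Theorem 3 holds for Markov chains, and whether Theorem 4 has a counterpart for finite-precision algorithms on a word RAM.
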